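# Timing the Predictions in Predictor-Corrector Gradient Descent: Worst-Case Limits on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what Predictor-Corrector Gradient Descent can gain from better predictions and from better choices of when to predict. The loss is convex and $\beta$-smooth, the dimension is unrestricted, gradients are exact, and learning rates are at most $1/\beta$. A method starts within distance $R$ of a minimizer and may use $T$ gradients and $K$ arbitrary predictions. As $K$ and $T/K$ grow, the best worst-case error of a deterministic method is $(1+o(1))\beta R^2/(KT)$. Evenly spaced predictions attain it, so dynamic intervals give no leading-order gain. Random intervals do: skipping the end of a run on a coin toss brings the constant, in expectation, below $0.963$. No method brings it below $1/2$.

**Keywords:** Accelerated Gradient Methods · Lower Bounds · Randomization

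## 1 Introduction

Gradient evaluations dominate the cost of training, and consecutive gradients often point in similar directions. Nesky and Stout [15] exploit this in Predictor-Corrector Gradient Descent (PCGD). Every $p$ iterations, PCGD fits a curve to the recent values of each parameter and jumps ahead along it. They suggest several refinements, including other fit functions and adaptive or parameter specific prediction lengths. Their closing suggestion is a dynamic prediction interval $p$.

In this work we bound all of these refinements at once, for smooth convex losses, exact gradients and learning rates at most $1/\beta$. A prediction may be any function of everything observed so far, and only the number of predictions is limited. With $K$ predictions and $T$ gradients, the best worst-case error has order $\beta R^2/(KT)$. Its constant, as $K\to\infty$ and $T/K\to\infty$, depends on how the predictions are timed.

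| Timing | Predicted points | Best constant |
|---|---|---|
| Fixed in advance | Deterministic or random | $1$ |
| Dynamic and deterministic | Deterministic | $1$ |
| Random, possibly dynamic | Deterministic or random | Between $1/2$ and $0.963$ |

The last two rows are our main results. Against a deterministic rule, the loss can hide a turn in the trajectory just past the point where the rule stops looking. A loss chosen before the coins are tossed cannot do this reliably. We do not determine the exact constant in the last row.

## 2 Related Work

When every iteration may use momentum, Nesterov's Accelerated Gradient (NAG) has the optimal order $1/T^2$ [16]. The Optimized Gradient Method (OGM) has the optimal constant [4, 11]. Similarly, the accelerated proximal method of [7, 14] is exactly optimal for prescribed proximal step sizes [9]. Our outer recursion is that method. We replace its proximal step by a run of gradient descent, using the multipliers from the tight analyses of gradient descent and the proximal point method [6, 19].

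The closest work on occasional extrapolation is by Luner and Grimmer [13] and Liu [12]. The former obtain a lower-order gain from one final extrapolation. The latter improves the constant in the $1/T$ rate by extrapolating at prescribed times, and bounds what any deterministic postprocessing can do for the gradient norm. Regularized Nonlinear Acceleration (RNA) extrapolates with weights computed from the iterates [18]. These works do not give lower bounds for repeated arbitrary predictions at freely chosen times. The best earlier bound we know for that class is the general $\Omega(1/T^2)$.

Step size schedules are a different way to modify gradient descent. The silver rate is optimal among predetermined schedules [1, 10], and random schedules beat it [21]. Our separation holds against deterministic methods with unlimited memory and adaptive timing.

Our lower bounds use local smoothing of a maximum of affine functions [8], chains of orthogonal gradients [4, 5], and random rotations [2, 20]. Our random method corrects a guess with an importance weighted coin toss. This is a standard device [17], recently applied to momentum in [3].

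## 3 Methodology

Let $L:\mathbb R^n\to\mathbb R$ be convex and $\beta$-smooth, with a minimizer $\theta^*$ satisfying $\|\theta_0-\theta^*\|\le R$. A query at $\theta$ returns $L(\theta)$ and $\nabla L(\theta)$.

For $1\le K\le T$, a *$(K,T)$-method* makes at most $T$ queries, divided into at most $K$ *runs*. The first query of a run is arbitrary. Every other query is a correction $\theta-\epsilon\nabla L(\theta)$ of the preceding query $\theta$, with $\epsilon\in[0,1/\beta]$. The output $\hat\theta$ is arbitrary. The method knows $\theta_0,\beta,R,K,T$, and it may choose learning rates, starting points and the end of each run from all previous answers.

The *risk* of a method is the supremum, over $n$ and $L$, of
$$\mathbb E\,[L(\hat\theta)-L(\theta^*)]\,/\,(\beta R^2).$$
We write $\mathcal E_{\rm det}(K,T)$ and $\mathcal E_{\rm rand}(K,T)$ for the infimal risks of deterministic and randomized methods. PCGD with exact gradients and $\epsilon\le1/\beta$ is a $(\lceil T/p\rceil,T)$-method, whatever its fit functions and prediction lengths.

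We now define the methods behind our upper bounds. A run of length $p$ from $y$ computes
$$x_0=y,\qquad g_i=\nabla L(x_{i-1})/\beta,\qquad x_i=x_{i-1}-g_i\qquad(1\le i\le p).$$
Set
$$W_i=\frac{i}{2p-i},\qquad w_i=W_i-W_{i-1}=\frac{2p}{(2p-i)(2p-i+1)},\qquad c_i=pw_i-\frac12>0,$$
and let $v=\sum_{i=1}^p w_ig_i$.

Run $k$ has a parameter $\lambda_k>0$, starts at $y_k$, and returns two vectors $\hat x_k,\hat v_k$. Starting from $A_0=0$ and $\hat x_0=z_0=\theta_0$, we update
$$
\begin{aligned}
a_k&=\lambda_k+\sqrt{\lambda_k^2+2\lambda_kA_{k-1}},& A_k&=A_{k-1}+a_k,\\
y_k&=(A_{k-1}\hat x_{k-1}+a_kz_{k-1})/A_k,& z_k&=z_{k-1}-a_k\hat v_k.
\end{aligned}\tag{1}
$$
The output is $\hat\theta=(A_K\hat x_K+az_K)/(A_K+a)$, where $a=(1+\sqrt{1+4A_K})/2$. Note that $a_k^2=2\lambda_kA_k$, and that $V_k=2A_k$ satisfies
$$V_0=0,\qquad \sqrt{V_k}=\sqrt{\lambda_k}+\sqrt{V_{k-1}+\lambda_k}.\tag{2}$$

**Fixed version.** Run $k$ has a prescribed length $p_k$. We take $\lambda_k=p_k$, $\hat x_k=x_{p_k}$ and $\hat v_k=v$.

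**Random version.** Each run has nominal length $p=5d$, for an integer $d\ge1$. Define
$$\bar g=\frac{\sum_{j\le4d}c_jg_j}{\sum_{j\le4d}c_j},\qquad r=\sum_{i>4d}w_i(g_i-\bar g).$$
In each run except the last, toss an independent coin after $4d$ queries.

- With probability $1/4$, *cut* the run. Return $\hat x_k=x_{4d}-d\bar g$ and $\hat v_k=v-r$. Since $v-r=\sum_{i\le4d}w_ig_i+\bar g/3$, the skipped gradients are not needed.
- Otherwise, finish the run. Return $\hat x_k=x_p$ and $\hat v_k=v+r/3$.

The last run is always finished and returns $x_p$ and $v$. We take $\lambda_k=19d/4$ if run $k-1$ was cut, and $\lambda_k=5d$ otherwise.

All sums can be accumulated incrementally. Like PCGD, both versions store only a constant number of parameter vectors.

## 4 Relationship to Nesterov's Accelerated Gradient

We first fix the timing, to obtain a baseline.

**Theorem 1.** *Fix run lengths $p_1,\dots,p_K$, and define $V_K$ by (2) with $\lambda_k=p_k$. Among all methods with these run lengths, deterministic or randomized, the least risk is*
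$$\frac1{1+V_K+\sqrt{1+2V_K}}.$$
*The fixed version of (1) attains it.*

When every $p_k=1$, this is the known risk of OGM. When every $p_k=p$, it is asymptotic to $p/T^2$ as $K\to\infty$. Predicting only every $p$ iterations therefore costs a factor of $p$ asymptotically, however the predictions are computed.

The proofs of all three theorems are in the appendices. Appendix A has the upper bounds, and Appendices B and C have the lower bounds.

## 5 Results on Timing

### 5.1 Dynamic Intervals

A loss built for one schedule need not be hard for a method that chooses its schedule after seeing gradients. We construct a loss whose slope flattens gradually along each run, so that a turn can be placed wherever the run ends.

**Theorem 2.** *For all $1\le K\le T$,*
$$\mathcal E_{\rm det}(K,T)\ge\frac1{T\,\bigl(K+5\ln(K+2)+29\bigr)}.$$
*If $K$ divides $T$, the fixed version of (1) with equal run lengths has risk at most $1/\bigl(T(K+\frac12\ln K)\bigr)$.*

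In this sense, deterministic dynamic timing is worth at most $O(\log K)$ extra predictions. For scale, the CIFAR10 experiment in [15] has $T=195{,}000$ and $p=150$, so $K=1300$. At this budget $\mathcal E_{\rm det}$ lies between $1/(1365\,T)$ and $1/(1303\,T)$.

### 5.2 Random Intervals

**Theorem 3.**

*(a) For all $1\le K\le T$, $\mathcal E_{\rm rand}(K,T)\ge1/(40KT)$. As $K\to\infty$, uniformly in $T\ge K$,*
$$\mathcal E_{\rm rand}(K,T)\ge\frac{1/2-o(1)}{KT}.$$

*(b) As $K\to\infty$ and $T/K\to\infty$,*
$$\mathcal E_{\rm rand}(K,T)\le\frac{\gamma+o(1)}{KT},\qquad \gamma=\frac{304}{199+12\sqrt{95}}<0.963.$$
*The method in (b) respects both budgets on every outcome, and its run lengths do not depend on the loss.*

The mechanism in (b) is a trade-off within each run. If the gradients agree, skipping the last fifth loses no information. If they disagree, the run satisfies a stronger inequality, whose surplus pays for the prediction error in expectation.

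**Corollary 1.** *If $K$ and $T/K$ are sufficiently large, some randomly timed $(K,T)$-method has risk less than $0.963$ times that of every deterministic $(K,T)$-method. The same holds against every randomized $(K,T)$-method with fixed run lengths.*

The first statement combines Theorems 2 and 3(b). The second follows because the optimum in Theorem 1 is attained deterministically.

Part (a) also shows that the $O(1/T^2)$ rate of NAG requires $K=\Omega(T)$. In particular, a bounded number of RNA extrapolations cannot improve the order $1/T$ on this class of losses. If learning rates up to $c/\beta$ are allowed, with $c\ge1$, all our lower bounds hold after division by $c$, by applying them to $(\beta/c)$-smooth losses.

## 6 Conclusion

On smooth convex losses with exact gradients and learning rates at most $1/\beta$, $K$ predictions improve the worst-case error of gradient descent by a factor of order $K$ and no more. Evenly spaced predictions are asymptotically optimal among deterministic methods, while random timing is strictly better.

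The best constant for random timing remains open between $1/2$ and $0.963$. Our results also leave open what dynamic intervals can do with stochastic gradients or on particular networks.

## Appendix A: Upper Bounds

Normalize $\beta=1$ and $L(\theta^*)=0$. To each point $\theta$ associate
$$g=\nabla L(\theta),\qquad x=\theta-g,\qquad h=L(\theta)-\tfrac12\|g\|^2.$$
Smooth convex functions satisfy $L(\theta')\ge L(\theta)+\langle g,\theta'-\theta\rangle+\frac12\|g'-g\|^2$ [16, Theorem 2.1.5]. In our notation this reads $h'\ge h+\langle g,x'-x\rangle$.

Call any convex combination $(u,h_u)$ of pairs $(x',h')$ a *reference pair*. The pair $(\theta^*,0)$ is one example. By averaging, every reference pair satisfies
$$h\le h_u+\langle g,x-u\rangle.\tag{3}$$
Within a run, write $h_i=L(x_{i-1})-\frac12\|g_i\|^2$.

**Lemma 1.** *For a run of length $p$ from $y$ and any reference pair,*
$$h_p\le h_u+\langle v,y-u\rangle-p\|v\|^2-S,\qquad S=\sum_{j<i}w_ic_j\|g_i-g_j\|^2.$$

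*Proof.* By (3),
$$h_i\le h_u+\langle g_i,y-u\rangle-\langle g_i,g_1+\dots+g_i\rangle,$$
and $h_i\le h_{i-1}-\|g_i\|^2$ for $i\ge2$. Add these with weights $w_i$ and $W_{i-1}$, respectively. Since $W_0=0$ and $W_p=1$, we get $h_p\le h_u+\langle v,y-u\rangle-Q$, where
$$Q=\sum_iW_i\|g_i\|^2+\sum_{j<i}w_i\langle g_i,g_j\rangle.$$
For $j<i$, the coefficient of $\langle g_i,g_j\rangle$ in $Q-p\|v\|^2$ is $w_i-2pw_iw_j=-2w_ic_j$, as it is in $S$. The symmetric matrix of $Q-p\|v\|^2$ has $i$th row sum
$$W_i+\frac{(i-1)w_i}2+\frac{1-W_i}2-pw_i=\frac{1+W_i-(2p-i+1)w_i}2=0.$$
The matrix of $S$ also has zero row sums. Hence $Q-p\|v\|^2=S$. ∎

**Lemma 2.** *Both versions of (1) satisfy $\mathbb E\bigl[(1+V_K+\sqrt{1+2V_K})\,L(\hat\theta)\bigr]\le R^2$.*

*Proof.* Let $(\bar x_k,\bar h_k)$ be the pair $(x_p,h_p)$ of run $k$. If the run was cut, use the pair it would have reached. Put $H_k=\bar h_k+\|\hat x_k-\bar x_k\|^2/d$ for a cut run, and $H_k=\bar h_k$ otherwise. Define
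$$\Phi_k=A_kH_k+\tfrac12\|z_k-\theta^*\|^2,\qquad \Phi_0=\tfrac12\|\theta_0-\theta^*\|^2.$$

Condition on the coins before run $k$. This fixes $\lambda_k$, $a_k$, $y_k$ and all gradients of the full run. Apply Lemma 1 with
$$u=(A_{k-1}\bar x_{k-1}+a_k\theta^*)/A_k,\qquad h_u=A_{k-1}\bar h_{k-1}/A_k,$$
omitting terms multiplied by $A_0=0$. We have
$$A_k(y_k-u)=A_{k-1}(\hat x_{k-1}-\bar x_{k-1})+a_k(z_{k-1}-\theta^*).$$
The first difference vanishes unless run $k-1$ was cut. In that case $p-\lambda_k=d/4$, and
$$\langle v,\hat x_{k-1}-\bar x_{k-1}\rangle\le\|\hat x_{k-1}-\bar x_{k-1}\|^2/d+(d/4)\|v\|^2.$$
Since $A_{k-1}\le A_k$, both cases give
$$A_k\bar h_k\le A_{k-1}H_{k-1}+a_k\langle v,z_{k-1}-\theta^*\rangle-A_k\lambda_k\|v\|^2-A_kS.$$
Now expand $\|z_k-\theta^*\|^2$, using $\mathbb E\hat v_k=v$ and $a_k^2/2=A_k\lambda_k$. This yields
$$\mathbb E\Phi_k\le\Phi_{k-1}+A_k\bigl(\mathbb E[H_k-\bar h_k]+\lambda_k\mathbb E\|\hat v_k-v\|^2-S\bigr).\tag{4}$$

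If run $k$ tosses no coin, the bracket is $-S\le0$. Otherwise put $Z=\sum_{i>4d}w_i\|g_i-\bar g\|^2$. With $p=5d$,
$$\sum_{j\le4d}c_j=\frac{4d}3,\qquad\sum_{i>4d}w_i=\frac13,\qquad\sum_{i>4d}\frac1{w_i}=\sum_{j=5d}^{6d-1}\frac{j(j+1)}{10d}\le\frac{91d^2}{30},$$
where the last step uses $3j(j+1)\le(j+1)^3-j^3$.

Keeping only the terms with $j\le4d<i$ in $S$, Jensen's inequality gives $S\ge4dZ/3$. On a cut, $\hat x_k-\bar x_k=\sum_{i>4d}(g_i-\bar g)$. By Cauchy–Schwarz,
$$\mathbb E[H_k-\bar h_k]\le\frac1{4d}\cdot\frac{91d^2}{30}Z,\qquad\mathbb E\|\hat v_k-v\|^2=\frac{\|r\|^2}3\le\frac Z9.$$
As $\lambda_k\le5d$, the bracket in (4) is at most
$$dZ\Bigl(\frac{91}{120}+\frac59-\frac43\Bigr)=-\frac{7dZ}{360}\le0.$$
Hence, unconditionally, $\mathbb E\Phi_K\le R^2/2$.

The last run is not cut. Apply (3) at $\hat\theta$, with $g=\nabla L(\hat\theta)$ and $u=(A_K\bar x_K+a\theta^*)/(A_K+a)$. Since $a^2=A_K+a$,
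$$(A_K+a)L(\hat\theta)\le A_K\bar h_K+a\langle g,z_K-\theta^*\rangle-\tfrac12a^2\|g\|^2\le\Phi_K.$$
Finally, $2(A_K+a)=1+V_K+\sqrt{1+2V_K}$. ∎

**Upper bounds in Theorems 1 and 2.** Lemma 2 gives the bound in Theorem 1. For equal lengths $p$, put $\rho_k=\sqrt{V_k/p}$. Then $\rho_k=1+\sqrt{1+\rho_{k-1}^2}$, so $\rho_k\le2k$ and
$$\rho_k-\rho_{k-1}=1+\frac1{\rho_{k-1}+\sqrt{1+\rho_{k-1}^2}}\ge1+\frac1{4k}.$$
Thus $V_K\ge p(K+\frac14\ln K)^2\ge pK(K+\frac12\ln K)$. ∎

**Proof of Theorem 3(b).** Let $d=\lfloor T/(19K/4+K^{2/3})\rfloor$. Toss all $K-1$ coins in advance, and let $X$ be the number of cuts. By Chebyshev's inequality, the event $G=\{|X-K/4|\le K^{2/3}\}$ has probability $1-o(1)$.

On $G$, use the random version. It makes $(5K-X)d\le T$ queries. By (2), uniformly on $G$,
$$V_K\ge d\Bigl(\sqrt5\,(K-X)+\tfrac{\sqrt{19}}2X\Bigr)^2=(1+o(1))\frac{(6\sqrt5+\sqrt{19})^2}{304}KT=(1+o(1))\frac{KT}\gamma.$$
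The random variable in Lemma 2 is nonnegative, so restricting it to $G$ gives
$$\mathbb E[L(\hat\theta)\mathbf 1_G]\le(\gamma+o(1))R^2/(KT).$$

Outside $G$, use the fixed version with $K$ runs of length $\lfloor T/K\rfloor$. Its error is at most $2R^2/(KT)$, so this case contributes $o(R^2/(KT))$. ∎

## Appendix B: The Lower Bound for Dynamic Intervals

The infimal risks are invariant under translation and scaling. In this appendix and the next, we therefore take $\theta_0=0$, $\beta=1$ and any convenient $R$ fixed in advance.

For a closed proper convex function $F$, the Moreau envelope
$$L(\theta)=\min_x\{F(x)+\tfrac12\|x-\theta\|^2\}$$
is convex and $1$-smooth, with the same minimum and minimizers as $F$. Its gradient is $\theta-\operatorname{prox}_F(\theta)$, where $\operatorname{prox}_F(\theta)$ is the minimizing $x$. A correction thus moves to a point between $\theta$ and $\operatorname{prox}_F(\theta)$. The definition also gives the following fact.

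**Locality.** If $F'\le F$, and $F'(x)=F(x)$ at $x=\operatorname{prox}_{F'}(\theta)$, then the two envelopes have the same value and gradient at $\theta$.

**Construction.** Fix a deterministic method and take $n=2T+2$. By adding corrections with $\epsilon=0$, assume it makes exactly $T$ queries $\theta_1,\dots,\theta_T$. Treat its output as a query $\theta_{T+1}$ that begins a new run. Set
$$D=\lceil T/K\rceil,\qquad P_t=\frac1{t+D},\qquad\sigma_t=\sqrt{P_tP_{t+1}}.$$
Then $\sigma_t$ is strictly decreasing, and $\sigma_t^2=P_t-P_{t+1}$.

Divide the queries into *segments*. A new segment begins at $t$ if a run begins at $t$, or if $(t+D)/D$ is a power of two. At that moment, choose a unit vector $e$ for the segment, orthogonal to the earlier segment vectors and to $\theta_1,\dots,\theta_t$.

For each $t$ in this segment, let $s_t$ be the sum of $\sigma_i$ over the indices $i<t$ in the segment. Define
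$$\ell_t(x)=P_t-\sigma_t(\langle e,x\rangle-s_t),\qquad F_t=\max\{0,\ell_1,\dots,\ell_t\}.$$
Answer query $t$ using the envelope of $F_t$, and put $x_t=\operatorname{prox}_{F_t}(\theta_t)$. For consecutive indices in one segment,
$$\ell_{i+1}(x)-\ell_i(x)=(\sigma_i-\sigma_{i+1})(\langle e,x\rangle-s_{i+1}).\tag{5}$$

**Consistency.** We show by induction within each segment that
$$\langle e,\theta_t\rangle\le s_t,\qquad\langle e,x_t\rangle\le s_t+\sigma_t.\tag{6}$$
The first inequality holds when the segment begins. Assume it holds at $t$. The second is immediate if $\langle e,x_t\rangle\le s_t$.

Otherwise, (5) shows that no earlier piece of this segment is active at $x_t$. The vector $x_t-\theta_t$ is a convex combination of the negative gradients of active pieces. Among these, only $\ell_t$ can have a component along $e$. So $\langle e,x_t-\theta_t\rangle\le\sigma_t$, which gives the second inequality.

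If the segment continues, $\theta_{t+1}$ lies between $\theta_t$ and $x_t$. This gives the first inequality at $t+1$ and proves (6).

By (6), $\ell_t(x_t)\ge P_{t+1}$. By (5) and (6), later pieces of the same segment are at most $\ell_t$ at $x_t$. If a later segment begins at $t'$, its vector is orthogonal to $x_t$, because $x_t$ lies in the span of $\theta_t$ and the vectors chosen by time $t$. By (5), its pieces are at most $P_{t'}\le P_{t+1}$ at $x_t$.

Hence $F_{T+1}(x_t)=F_t(x_t)$. By locality, all answers agree with the envelope $L$ of $F_{T+1}$.

**The error.** For each segment, let $\mu$ be the sum of its $P_t$. Within a segment, $t+D$ stays in one interval $[2^jD,2^{j+1}D)$, so $\mu\le1$.

Put $\theta^*=\sum(1+\mu)e$, summed over segments. Since $\sigma_i\le P_i$ and $P_t/\sigma_t=\sqrt{1+P_t}\le1+P_t$, we have $s_t+P_t/\sigma_t\le1+\mu$. Thus every $\ell_t(\theta^*)\le0$, and $\theta^*$ is a minimizer with value zero.

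Because $(T+1+D)/D\le K+2$, there are at most $K+1+\log_2(K+2)$ segments, and $\sum\mu\le\ln(K+2)$. Therefore
$$\|\theta^*\|^2\le\sum(1+3\mu)\le K+1+\tfrac92\ln(K+2)=:R^2.$$
The loss dominates the envelope of $\ell_{T+1}$, so
$$L(\theta_{T+1})\ge P_{T+1}-\tfrac12\sigma_{T+1}^2\ge P_{T+2}\ge\frac1{T(1+4/K)}.$$
Since $\ln(K+2)/K\le\ln3$, we have $(1+4/K)R^2\le K+5\ln(K+2)+29$. This completes the proof of Theorem 2. ∎

## Appendix C: Lower Bounds for Randomized Methods

Fix levels $P_1>\dots>P_N>0$ and slopes $\sigma_1,\dots,\sigma_N>0$. For $0\le m\le m'<N$, define
$$\tau(m,m')=\sum_{j=m+1}^{m'}\frac{P_j-P_{m'+1}}{\sigma_j^2}.$$
Let $\operatorname{next}(m,i)$ be the least $m'>m$ with $\tau(m,m')>i$. It is nondecreasing in $i$.

**Lemma 3.** *Suppose that, for every sequence of run lengths $p_1,p_2,\dots$ a randomized method can use, the recursion $m_0=0$, $m_k=\operatorname{next}(m_{k-1},p_k)$ is defined and stays below $N$. Then the method has risk at least*
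$$\frac{P_N-\sigma_N^2/2}{R^2},\qquad R^2=\sum_{j=1}^N\frac{P_j^2}{\sigma_j^2}.$$

*Proof.* Choose orthonormal $e_1,\dots,e_N\in\mathbb R^n$ uniformly at random, and put $\ell_j(x)=P_j-\sigma_j\langle e_j,x\rangle$. Let $F_m=\max\{0,\ell_1,\dots,\ell_m\}$ on the ball $\|x\|\le R$, and $F_m=+\infty$ outside it. The envelope $L$ of $F_N$ has minimum zero at $\sum_j(P_j/\sigma_j)e_j$, a point of norm $R$.

Simulate the method, answering query $i$ of run $k$ with the envelope of $F_{\operatorname{next}(m_{k-1},i)}$. Let $y$ be the start of a run or the output, and let $m$ be the index reached in the preceding runs.

The event that this index equals a given $m$, and the value of $y$ on that event, depend only on the method's coins and $e_1,\dots,e_m$. Given these, each later $e_j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Fix $\delta>0$. By Markov's inequality and a union bound, with probability at least $1-(K+1)N/((n-N)\delta^2)$, all such points satisfy
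$$|\langle e_j,y\rangle|\le\delta\|y\|\qquad(j>m).\tag{7}$$

Assume (7). Consider query $i$ of a run from $y$, at the point $\theta_i$. Put $m'=\operatorname{next}(m,i)$ and $x_i=\operatorname{prox}_{F_{m'}}(\theta_i)$. The optimality condition gives
$$x_i=\frac{\theta_i+\sum_{j\le m'}\pi_j\sigma_je_j}{1+\nu},\qquad\nu\ge0,\quad\pi_j\ge0,\quad\sum_j\pi_j\le1.$$
Corrections are convex combinations of $\theta_i$ and $x_i$. By induction on $i$,
$$x_i=\kappa y+\sum_{j\le m'}\zeta_j\sigma_je_j,\qquad\kappa\ge0,\quad\zeta_j\ge0,\quad\sum_j\zeta_j\le i.$$
Let $\bar\sigma=\max_j\sigma_j$. Since $\|x_i\|\le R$, we have $\kappa\|y\|\le M:=R+T\bar\sigma$.

Average the numbers $P_j-\zeta_j\sigma_j^2-P_{m'+1}$ over $m<j\le m'$, with weights proportional to $\sigma_j^{-2}$. One of them is at least
$$\eta=\frac{\tau(m,m')-i}{\sum_{j=m+1}^{m'}\sigma_j^{-2}}>0.$$
By (7), $F_{m'}(x_i)\ge P_{m'+1}+\eta-\bar\sigma M\delta$. For $j>m'$, (7) gives $\ell_j(x_i)\le P_{m'+1}+\bar\sigma M\delta$.

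Only finitely many values of $\eta$ occur, and they do not depend on $n$. For all sufficiently small $\delta$, we therefore have $F_N(x_i)=F_{m'}(x_i)$ at every query. By locality, the simulation coincides with the method's execution on $L$.

Finally, (7) applies to the output $\hat\theta$ with $j=N$. Put $B=R+\sqrt{2P_N}$. If $\|\hat\theta\|\le B$, the envelope of $\ell_N$ gives
$$L(\hat\theta)\ge P_N-\sigma_N^2/2-\sigma_NB\delta.$$
Otherwise $L(\hat\theta)\ge(\|\hat\theta\|-R)^2/2\ge P_N$. The worst loss is at least as hard as the average one, so letting $n\to\infty$ and then $\delta\to0$ proves the lemma. ∎

**Lower bound in Theorem 1.** Take real numbers $\lambda_k>p_k$, and define $V_k$ by (2). Let $N=K+1$ and $P_1=1$. For $k\le K$, set
$$\sigma_k^2=\frac{P_k}{\sqrt{\lambda_kV_k}},\qquad P_{k+1}=P_k\Bigl(1-\sqrt{\lambda_k/V_k}\Bigr)>0.$$
Then $\tau(k-1,k)=\lambda_k>p_k$, so $m_k=k$. Equation (2) gives $V_{k-1}=V_k-2\sqrt{\lambda_kV_k}$, and induction yields
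$$\sum_{j\le k}P_j^2/\sigma_j^2=V_kP_{k+1}.$$
Put $\omega=\sqrt{1+2V_K}$ and $\sigma_N^2=2P_N/(1+\omega)$. Lemma 3 bounds the risk below by
$$\frac{\omega/(1+\omega)}{V_K+(1+\omega)/2}=\frac1{1+V_K+\omega}.$$
Let $\lambda_k\downarrow p_k$. ∎

**Proof of Theorem 3(a).** For all $j\ge1$, take
$$D=\lceil\sqrt T\rceil,\qquad P_j=\frac1{j+D},\qquad\sigma_j=\sqrt K\,P_j.$$
We first bound the index reached in this infinite chain, and then choose $N$ above it. For $m'=m+\Delta$ with $\Delta\ge1$, put $\xi=\Delta/(m'+D)\in[0,1]$. Then
$$
\begin{aligned}
\tau(m,m'-1)&=\frac1K\sum_{i=1}^{\Delta-1}\frac{(m+D+i)(\Delta-i)}{m'+D}
=\frac{\Delta(\Delta-1)}{2K}\cdot\frac{m+D+(\Delta+1)/3}{m'+D}\\
&\ge\frac{(\Delta-1)^2}{2K}\Bigl(1-\frac{2\xi}3\Bigr)\ge\frac{(\Delta-1)^2}{2K(1+2\xi)}.
\end{aligned}
$$
In particular, $\operatorname{next}$ is always defined. Its minimality gives $\tau(m_{k-1},m_k-1)\le p_k$, so
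$$m_k-m_{k-1}\le1+\sqrt{2Kp_k(1+2\xi_k)},\qquad\xi_k=\frac{m_k-m_{k-1}}{m_k+D}.$$
There are at most $K$ runs, of total length at most $T$. By Cauchy–Schwarz, the final index $m$ satisfies
$$m\le K+\sqrt{2KT\Bigl(K+2\sum_k\xi_k\Bigr)}.\tag{8}$$
For any $N$ above every possible $m$, Lemma 3 applies with $R^2=N/K$. It bounds the risk below by
$$\frac K{N(N+D)}\Bigl(1-\frac K{2(N+D)}\Bigr).\tag{9}$$

Using $\xi_k\le1$ in (8) gives $m\le4K\sqrt T$. Take $N=\lfloor5K\sqrt T\rfloor$. Then $4K\sqrt T<N$ and $N+D\le7K\sqrt T$, so (9) is at least $\frac78\cdot\frac1{35KT}=\frac1{40KT}$.

For the sharper bound, note that
$$\sum_k\xi_k\le\ln\frac{m+D}D\le\ln(4K+1).$$
By (8), we may take
$$N=1+\Bigl\lfloor K+\sqrt{2KT\bigl(K+2\ln(4K+1)\bigr)}\Bigr\rfloor.$$
As $K\to\infty$, uniformly in $T\ge K$, we have $N=(1+o(1))K\sqrt{2T}$, while $D/N\to0$ and $K/N\to0$. Hence (9) equals $(1-o(1))/(2KT)$. ∎
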